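\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbE}{\mathbb{E}}

\title{Diamond norm bounds on objectivity of observables\\
from Bessel's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Darwinism attributes the objectivity of the classical world to the
spreading of information about a system into many fragments of its environment.
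Colafranceschi, Lami, Adesso and Tufarelli proved that, for an
infinite-dimensional system whose energy levels grow fast enough, most of the
channels from the system to the fragments are close, in energy-constrained
diamond norm, to measure-and-prepare channels that share one measurement. Here
we give a short, self-contained proof of their theorem, constants included. We
make a binary measurement on every fragment in turn, and approximate each
fragment by its state conditioned on the preceding outcomes. Bessel's inequality
then controls all the errors at once. No Choi--Jamio\l kowski state, mutual
information or data-hiding estimate is needed. The proof assumes only that the
energy levels are positive and have summable reciprocals, and it gives a sharper
bound. For a $D$-dimensional system and $N$ fragments, the diamond norm error is
at most $2D^2/\sqrt{\delta N}$ on all but a fraction $\delta$ of the fragments.
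\end{abstract}

\section{Introduction}

Everyday objects are made of quantum constituents, yet many people can inspect
the same object and agree on what they find. Accounting for this within quantum
mechanics is part of the problem of the quantum-to-classical transition.
Decoherence~\cite{Zurek03} explains why only certain states of a system survive
contact with an environment. Quantum Darwinism~\cite{OPZ,Zurek09} adds that
observers usually learn about the system from small fragments of that
environment, so that they can only learn what has been recorded many times over.

Brand\~ao, Piani and Horodecki~\cite{BPH} asked how much of this picture is
independent of the interaction. They distinguished two properties:
\begin{itemize}
\item[-] \emph{Objectivity of observables:} what the fragments reveal about the
system can be simulated by a single measurement, common to all of them;
\item[-] \emph{Objectivity of outcomes:} different fragments report the same
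result of that measurement.
\end{itemize}
For a finite-dimensional system they showed that the first property is generic.
When the number $N$ of fragments is large, most of the channels from the system
to a fragment are close in diamond norm to measure-and-prepare channels with a
common measurement. Knott {\it et al.}~\cite{Knott} extended this to infinite
dimensions under energy constraints. Qi and Ranard~\cite{QR} showed, in finite
dimensions, that the number of exceptional fragments can be bounded independently
of $N$. Colafranceschi {\it et al.}~\cite{CLAT} obtained an explicit bound for a
broad class of Hamiltonians, which connects the finite- and infinite-dimensional
cases. Their theorem is the subject of this paper.

These proofs share a strategy that goes back to Brand\~ao and Harrow~\cite{BH}.
The channel is encoded in a Choi--Jamio\l kowski state. The chain rule for mutual
information shows that, once a few fragments have been measured and set aside,
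measuring a further one reveals little. Pinsker's inequality turns this into a
bound in a locally measured norm, which must be converted first to the trace norm
and then to the diamond norm. In~\cite{CLAT} the first conversion uses a
truncation argument and a data-hiding estimate of Aubrun {\it et al.}~\cite{XOR},
and the number of discarded fragments is optimised at the end. Entropic
conditioning also underlies later work on objectivity~\cite{Ollivier} and on
de~Finetti theorems~\cite{BR}.

In this paper we prove the theorem of~\cite{CLAT} directly. The main observation
is that \emph{no fragment has to be set aside}. The common measurement can come
from measuring all $N$ fragments, because the state prepared for the $j$th
fragment is free to ignore all but the first $j-1$ outcomes. We can therefore
spend the $j$th measurement on testing the $j$th approximation. The differences
between the test outcomes and their predicted values are orthogonal random
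variables, and Bessel's inequality bounds the sum of the squared errors. One
application of the Cauchy--Schwarz inequality then gives the diamond norm.

Several ingredients are inherited. Measuring fragments in succession and preparing
conditional states is the construction of~\cite{BH,BPH,QR}. Estimating a trace
norm block by block appears in~\cite{BPH}. The energy-dependent weights are those
of~\cite{CLAT}, which generalise those of~\cite{Knott}. Analysing conditioning by
variances and orthogonal projections is familiar from the rounding of semidefinite
programs~\cite{BRS,GS}. Our contribution is the single pass through all the
fragments, with tests chosen so that Bessel's inequality applies to the channel
errors themselves.

Section~\ref{sec:bounds} states the theorem, outlines its proof and works out
three examples. Section~\ref{sec:conclusions} concludes. The complete proofs are
in Appendix~\ref{app}.

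\section{Bounds on objectivity of observables from sequential measurements}
\label{sec:bounds}

We consider a system $A$ and an environment $B=B_1\otimes\cdots\otimes B_N$. All
Hilbert spaces are separable and may be infinite-dimensional. The dynamics is a
completely positive trace-preserving (cptp) map $\Lambda$ from $A$ to $B$, and the
$j$th observer sees $\Lambda_j:=\Tr_{B\setminus B_j}\circ\,\Lambda$. We wish to
approximate these maps by measure-and-prepare channels
\begin{equation}\label{eq:mp}
\cE_j(Y):=\sum_z\Tr[M_zY]\,\tau_{j,z},
\end{equation}
where the $\tau_{j,z}$ are states of $B_j$, and the positive operator-valued
measure (POVM) $\{M_z\}_z$ on $A$ is the same for every $j$.

The Hamiltonian of $A$ is $H=\sum_af_a\op aa$, where $\{\ket a\}_{a\geq0}$ is a
finite or countable orthonormal basis and $0\leq f_0\leq f_1\leq\cdots$. Errors
are measured in the following norm~\cite{Shirokov,Winter}.

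\begin{definition}
For $E\geq f_0$, the energy-constrained diamond norm of a difference $\Delta$ of
two cptp maps with input $A$ is
\begin{equation}
\|\Delta\|_{\diamond H,E}:=\sup_{\Tr[\omega_AH]\leq E}
\|(\id_R\otimes\Delta)(\omega_{RA})\|_1 ,
\end{equation}
where $\omega_{RA}$ ranges over states of $A$ and an arbitrary ancilla $R$.
\end{definition}

Our only assumption on the spectrum is
\begin{equation}\label{eq:assumption}
f_0>0,\qquad \sum_a\frac1{f_a}<\infty .
\end{equation}
It follows from the hypotheses of~\cite{CLAT}, which also include the Gibbs
hypothesis and the finiteness of the entropy $\sigma$ below. As in~\cite{CLAT},
we introduce a probability distribution $p$ on the levels, its tail and its
entropy:
\begin{equation}\label{eq:weights}
c_f:=\Big(\sum_a\frac1{f_a}\Big)^{-1/2},\quad
p_a:=\frac{c_f^2}{f_a},\quad
\epsilon_d:=\Big(\sum_{a\geq d}p_a\Big)^{1/2},\quad
\sigma:=-\sum_ap_a\log p_a .
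\end{equation}
The quantity that arises in our proof is the linear entropy
\begin{equation}\label{eq:linear}
\ell:=1-\sum_ap_a^2\leq\min\{1,\sigma\}.
\end{equation}
Here $\ell\leq\sigma$ because $1-x\leq-\log x$ for $0<x\leq1$, in base $2$ as
well as in base $e$.

\begin{theorem}\label{thm:main}
Let $H$ satisfy Eq.~\eqref{eq:assumption}, and let $\Lambda$ be any cptp map from
$A$ to $B_1\otimes\cdots\otimes B_N$. There are a POVM $\{M_z\}_z$ and states
$\tau_{j,z}$ for which the channels~\eqref{eq:mp} have the following property.
For every $0<\delta<1$ there is a set $S\subseteq\{1,\dots,N\}$ with
$|S|\geq(1-\delta)N$ such that, for all $j\in S$, all $E\geq f_0$ and all integers
$d\geq0$,
\begin{equation}\label{eq:new}
\|\Lambda_j-\cE_j\|_{\diamond H,E}\leq
\frac{2Ed}{c_f^2}\sqrt{\frac{\ell}{\delta N}}
+\frac{2\sqrt2\,E}{c_f^2}\,\epsilon_d .
\end{equation}
In particular, with $\kappa:=3(16\ln2)^{1/3}$,
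\begin{equation}\label{eq:old}
\|\Lambda_j-\cE_j\|_{\diamond H,E}\leq\frac\zeta\delta,\qquad
\zeta:=\kappa d\left(\frac{E^2\sigma}{Nc_f^4}\right)^{1/3}
+\frac{4E}{c_f^2}\,\epsilon_d .
\end{equation}
\end{theorem}

Equation~\eqref{eq:old} is the main theorem of~\cite{CLAT}. We describe the
argument here and prove it in full in Appendix~\ref{app}.

\begin{proof}[Outline of the proof of Theorem~\ref{thm:main}]
Feed the state $\rho=\sum_ap_a\op aa$ into $\Lambda$, and visit the fragments in
order. On reaching $B_j$, let $\cE_j$ prepare the state of $B_j$ conditioned on
the earlier outcomes $z_1,\dots,z_{j-1}$. Its largest weighted error on a matrix
unit is
\begin{equation}\label{eq:tj}
t_j:=\max_{a,b}\sqrt{p_ap_b}\,\big\|(\Lambda_j-\cE_j)(\op ab)\big\|_1 .
\end{equation}
Choose a measurement of $B_j$, with outcome $z_j=\pm1$, that detects at least half
of this error, and move on.

The residuals $z_j-\bbE[z_j\,|\,z_1,\dots,z_{j-1}]$ are orthogonal. The error
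detected at step $j$ is the inner product of the $j$th residual with an entry of a
random density matrix, and this matrix is the same for all $j$. Its purity is at
most one, so Bessel's inequality gives $\sum_jt_j^2\leq4\ell$
(Lemma~\ref{lem:bessel}). The Cauchy--Schwarz inequality gives
$\|\Lambda_j-\cE_j\|_{\diamond H,E}\leq Ec_f^{-2}(d\,t_j+2\sqrt2\,\epsilon_d)$
(Lemma~\ref{lem:norm}). We take $S$ to consist of the $j$ with
$t_j^2\leq4\ell/(\delta N)$.
\renewcommand{\qedsymbol}{}
\end{proof}

Since $\epsilon_d\to0$, the error for $j\in S$ tends to zero as $\delta N$ grows
at fixed $E$. Thus the number of observers for whom a prescribed accuracy fails is
bounded independently of $N$, as Qi and Ranard found in finite
dimensions~\cite{QR}. Moreover, the same channels $\cE_j$ serve for all $\delta$,
$E$ and $d$. We now revisit the examples of~\cite{CLAT}.

\paragraph{Case $f_a=(a+1)^2$ (particle in a box).}
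Here $c_f^2=6/\pi^2$ and $\epsilon_d^2\leq c_f^2/d$. Fix $E$ and $\delta$. Taking
$d=\lceil N^{1/3}\rceil$ in Eq.~\eqref{eq:new} gives an error $O(N^{-1/6})$,
whereas the best choice of $d$ in Eq.~\eqref{eq:old} gives $O(N^{-1/9})$.

\paragraph{Case of a $D$-dimensional system.}
Take $H=I$, $E=1$ and $d=D$. The energy constraint is vacuous, $c_f^{-2}=D$ and
$\epsilon_D=0$. Hence the ordinary diamond norm obeys
\begin{equation}
\|\Lambda_j-\cE_j\|_\diamond\leq\frac{2D^2}{\sqrt{\delta N}}\qquad(j\in S).
\end{equation}
For every $D\geq2$ this is smaller than the two Qi--Ranard bounds quoted
in~\cite{CLAT}, namely $D^3\sqrt{2\ln D/(\delta N)}$ and
$4D^{5/2}\sqrt{2\ln D/(\delta N)}$. The result of~\cite{QR} also covers groups of
fragments, which we do not consider.

\paragraph{Case $f_a=a$ (harmonic oscillator).}
Equation~\eqref{eq:assumption} fails here, and~\cite{CLAT} treats this case
separately. Our construction works for any weights $p$, and uniform weights on the
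lowest $d$ levels give the following.

\begin{proposition}\label{prop:slow}
Let $A$ be infinite-dimensional, with arbitrary levels
$0\leq f_0\leq f_1\leq\cdots$, and let $\Lambda$ be any cptp map from $A$ to
$B_1\otimes\cdots\otimes B_N$. Fix $0<\delta<1$ and an integer $d\geq1$ with
$f_d>0$. There are channels~\eqref{eq:mp} and a set $S$ with $|S|\geq(1-\delta)N$
such that, for all $j\in S$ and $E\geq f_0$,
\begin{equation}
\|\Lambda_j-\cE_j\|_{\diamond H,E}\leq
\frac{2d^2}{\sqrt{\delta N}}+4\sqrt{\frac E{f_d}} .
\end{equation}
\end{proposition}

For the oscillator, $d=\lceil N^{1/5}\rceil$ gives an error $O(N^{-1/10})$ at
fixed $E$ and $\delta$.

\section{Conclusions and Outlook}\label{sec:conclusions}

We have derived the objectivity bound of~\cite{CLAT}, for positive energy levels
with summable reciprocals, from the orthogonality of successive prediction errors.
Whenever a fragment is poorly simulated from its predecessors, one binary
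measurement on it reveals something new about the system. Bessel's inequality
limits how often this can happen.

We do not claim that the resulting rates are optimal. For the pure loss channel
with $N\geq2$ and $E\geq2/N$, the error is at least $1/(2N)$~\cite{CLAT}, which is
far below the upper bound of Proposition~\ref{prop:slow}. Our proof tests only one
matrix unit per fragment, and it would be interesting to know whether testing
several at once narrows the gap.

\begin{thebibliography}{99}
\bibitem{Zurek03} W.~H. Zurek, Decoherence, einselection, and the quantum origins
of the classical, \emph{Rev. Mod. Phys.} \textbf{75}, 715 (2003).
\bibitem{OPZ} H.~Ollivier, D.~Poulin and W.~H. Zurek, Objective properties from
subjective quantum states: environment as a witness, \emph{Phys. Rev. Lett.}
\textbf{93}, 220401 (2004).
\bibitem{Zurek09} W.~H. Zurek, Quantum Darwinism, \emph{Nat. Phys.} \textbf{5},
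181 (2009).
\bibitem{BPH} F.~G.~S.~L. Brand\~ao, M.~Piani and P.~Horodecki, Generic emergence
of classical features in quantum Darwinism, \emph{Nat. Commun.} \textbf{6}, 7908
(2015).
\bibitem{Knott} P.~A. Knott, T.~Tufarelli, M.~Piani and G.~Adesso, Generic
emergence of objectivity of observables in infinite dimensions, \emph{Phys. Rev.
Lett.} \textbf{121}, 160401 (2018).
\bibitem{QR} X.-L. Qi and D.~Ranard, Emergent classicality in general multipartite
states and channels, \emph{Quantum} \textbf{5}, 555 (2021).
\bibitem{CLAT} E.~Colafranceschi, L.~Lami, G.~Adesso and T.~Tufarelli, Refined
diamond norm bounds on the emergence of objectivity of observables,
arXiv:2003.08153 (2020).
\bibitem{BH} F.~G.~S.~L. Brand\~ao and A.~W. Harrow, Quantum de Finetti theorems
under local measurements with applications, \emph{Commun. Math. Phys.}
\textbf{353}, 469 (2017); first presented at STOC 2013.
\bibitem{XOR} G.~Aubrun, L.~Lami, C.~Palazuelos, S.~J. Szarek and A.~Winter,
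Universal gaps for XOR games from estimates on tensor norm ratios, \emph{Commun.
Math. Phys.} \textbf{375}, 679 (2020).
\bibitem{Ollivier} H.~Ollivier, Emergence of objectivity for quantum many-body
systems, \emph{Entropy} \textbf{24}, 277 (2022).
\bibitem{BR} A.~Bakshi and M.~Rozos, On the power of unentanglement with LOCC
measurements, arXiv:2612.27178 (2026).
\bibitem{BRS} B.~Barak, P.~Raghavendra and D.~Steurer, Rounding semidefinite
programming hierarchies via global correlation, arXiv:1104.4680 (2011).
\bibitem{GS} V.~Guruswami and A.~K. Sinop, Faster SDP hierarchy solvers for local
rounding algorithms, arXiv:1207.4372 (2012), Appendix~A.
\bibitem{Shirokov} M.~E. Shirokov, On the energy-constrained diamond norm and its
application in quantum information theory, \emph{Probl. Inf. Transm.}
\textbf{54}, 20 (2018).
\bibitem{Winter} A.~Winter, Energy-constrained diamond norm with applications to
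the uniform continuity of continuous variable channel capacities,
arXiv:1712.10267 (2017).
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of the objectivity bounds}\label{app}

Lemma~\ref{lem:bessel} constructs the measurement, and Lemma~\ref{lem:norm} passes
from matrix units to the diamond norm. We use two standard facts about the trace
norm. First, for every trace-class operator $T$ there is a contraction $W$ with
$\|T\|_1=\Tr[WT]$. Second, cptp maps do not increase the trace norm, so a
difference of two such maps increases it by a factor of at most $2$.

\begin{lemma}\label{lem:bessel}
Let $\Lambda$ be a cptp map from $A$ to $B_1\otimes\cdots\otimes B_N$, let $p$ be
any probability distribution on the basis $\{\ket a\}$, and put
$\ell=1-\sum_ap_a^2$. There are a POVM $\{M_z\}_{z\in\{\pm1\}^N}$ and states
$\tau_{j,z}$ for which the errors defined by Eqs.~\eqref{eq:mp} and~\eqref{eq:tj}
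satisfy $\sum_{j=1}^Nt_j^2\leq4\ell$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\rho:=\sum_ap_a\op aa$, and let $\Lambda^*$ be the
adjoint of $\Lambda$, which is positive and unital. We choose Hermitian
contractions $X_j$ on $B_j$ recursively, and regard them also as operators on $B$.
Given $X_1,\dots,X_{j-1}$, define for $w\in\{\pm1\}^{j-1}$
\begin{equation}\label{eq:defs}
P_w:=\prod_{i<j}\frac{I+w_iX_i}2,\qquad
M_w:=\Lambda^*(P_w),\qquad
\mu(w):=\Tr[\rho M_w],
\end{equation}
the empty product being $I$. The $M_w$ form a POVM. Since $P_w\geq0$ acts
trivially on $B_j$, there is a state $\tau_{j,w}$, arbitrary if $\mu(w)=0$, with
\begin{equation}\label{eq:tau}
\mu(w)\,\tau_{j,w}=\Tr_{B\setminus B_j}[P_w\Lambda(\rho)].
\end{equation}
Put $\cE_j(Y):=\sum_w\Tr[M_wY]\,\tau_{j,w}$ and $\Delta_j:=\Lambda_j-\cE_j$.

The maximum in Eq.~\eqref{eq:tj} is attained at some pair $(a_j,b_j)$, because its
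terms are bounded by the square-summable numbers $2\sqrt{p_ap_b}$. Write
$\|\Delta_j(\op{a_j}{b_j})\|_1=\Tr[W\Delta_j(\op{a_j}{b_j})]$ with $W$ a
contraction. One of the Hermitian contractions $(W+W^\dagger)/2$ and
$(W-W^\dagger)/(2\mathrm i)$, which we take as $X_j$, then satisfies
\begin{equation}\label{eq:test}
\sqrt{p_{a_j}p_{b_j}}\,\big|\Tr[X_j\Delta_j(\op{a_j}{b_j})]\big|\geq t_j/2 .
\end{equation}

After $N$ steps, Eq.~\eqref{eq:defs} defines $P_z$, $M_z$ and $\mu(z)$ for
$z\in\{\pm1\}^N$. Write $z_{<j}:=(z_1,\dots,z_{j-1})$ and
$\tau_{j,z}:=\tau_{j,z_{<j}}$. For $w\in\{\pm1\}^{j-1}$ we have
\begin{equation}\label{eq:marginals}
\sum_{z:\,z_{<j}=w}P_z=P_w,\qquad \sum_{z:\,z_{<j}=w}z_jP_z=P_wX_j .
\end{equation}
By the first identity, every $\cE_j$ has the form~\eqref{eq:mp} with the same POVM
$\{M_z\}_z$.

\emph{Orthogonality.} Let $\bbE$ denote expectation over $z\sim\mu$, and define the
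real functions
\[
r_j(z):=z_j-\Tr[X_j\tau_{j,z}].
\]
By Eqs.~\eqref{eq:marginals} and~\eqref{eq:tau},
\[
\sum_{z:\,z_{<j}=w}\mu(z)\,r_j(z)
=\Tr[P_wX_j\Lambda(\rho)]-\mu(w)\Tr[X_j\tau_{j,w}]=0 .
\]
So $r_j$ is orthogonal in $L^2(\mu)$ to every function of $z_{<j}$. These functions
include $1,r_1,\dots,r_{j-1}$ and $z_j-r_j$. Hence $1,r_1,\dots,r_N$ are pairwise
orthogonal, and $\bbE\,r_j^2\leq\bbE\,z_j^2=1$. Bessel's inequality therefore
gives, for every complex function $g$ of $z$,
\begin{equation}\label{eq:bessel}
|\bbE\,g|^2+\sum_{j=1}^N\big|\bbE[r_jg]\big|^2\leq\bbE\,|g|^2 .
\end{equation}

\emph{Summation.} Define states $\rho_z$ by
$\mu(z)\rho_z=\rho^{1/2}M_z\rho^{1/2}$, arbitrarily if $\mu(z)=0$, and let
$g_{ab}(z):=\bra b\rho_z\ket a$. Then $\bbE\,g_{ab}=\bra b\rho\ket a$. Since
$\sum_zz_jM_z=\Lambda^*(X_j)$ by Eq.~\eqref{eq:marginals}, we also have
\[
\bbE[r_jg_{ab}]
=\sqrt{p_ap_b}\sum_z\big(z_j-\Tr[X_j\tau_{j,z}]\big)\Tr\big[M_z\op ab\big]
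=\sqrt{p_ap_b}\,\Tr[X_j\Delta_j(\op ab)].
\]
Apply Eq.~\eqref{eq:bessel} to each $g_{ab}$ and sum over $a,b$. For each $j$,
keep only the term $(a_j,b_j)$ and use Eq.~\eqref{eq:test}. This yields
\[
\sum_ap_a^2+\frac14\sum_{j=1}^Nt_j^2\leq\bbE\sum_{a,b}|g_{ab}|^2
=\bbE\Tr[\rho_z^2]\leq1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:norm}
Let $H$ satisfy Eq.~\eqref{eq:assumption}, and let $p_a=c_f^2/f_a$. Let $\Delta$
be a difference of two cptp maps such that
$\sqrt{p_ap_b}\,\|\Delta(\op ab)\|_1\leq t$ for all $a,b$. Then, for all
$E\geq f_0$ and all integers $d\geq0$,
\[
\|\Delta\|_{\diamond H,E}\leq\frac E{c_f^2}\big(d\,t+2\sqrt2\,\epsilon_d\big).
\]
\end{lemma}

\begin{proof}
Purifying the input leaves its energy unchanged and cannot decrease the trace norm
of the output. So consider a unit vector $\ket\psi=\sum_a\ket{v_a}_R\ket a_A$. The
energy constraint reads $\sum_a\|v_a\|^2/p_a\leq E/c_f^2$. The triangle
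inequality, applied to finite partial sums of $\ket\psi$ and then passed to the
limit, gives
\begin{equation}\label{eq:triangle}
\|(\id\otimes\Delta)(\op\psi\psi)\|_1
\leq\sum_{a,b}\|v_a\|\,\|v_b\|\,\|\Delta(\op ab)\|_1 .
\end{equation}
By the Cauchy--Schwarz inequality, the right-hand side is at most
\[
\Big(\sum_a\frac{\|v_a\|^2}{p_a}\Big)
\Big(\sum_{a,b}p_ap_b\,\|\Delta(\op ab)\|_1^2\Big)^{1/2}.
\]
In the last sum, the terms with $a,b<d$ contribute at most $d^2t^2$. The remaining
weights $p_ap_b$ add up to at most $2\epsilon_d^2$, and
$\|\Delta(\op ab)\|_1\leq2$, so those terms contribute at most $8\epsilon_d^2$.
Finally, $(d^2t^2+8\epsilon_d^2)^{1/2}\leq d\,t+2\sqrt2\,\epsilon_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:bessel} with $p_a=c_f^2/f_a$, and set
\begin{equation}\label{eq:S}
S:=\big\{j:\ t_j^2\leq4\ell/(\delta N)\big\}.
\end{equation}
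Since $\sum_jt_j^2\leq4\ell$, at most $\delta N$ indices lie outside $S$. For
$j\in S$, Lemma~\ref{lem:norm} gives Eq.~\eqref{eq:new}.

To deduce Eq.~\eqref{eq:old}, call the two terms on the right of
Eq.~\eqref{eq:new} $u$ and $v$. The norm never exceeds $2$, so it is at most
\[
\min\{2,u\}+v\leq(2u^2)^{1/3}+v
=\frac{2d^{2/3}}{\delta^{1/3}}\left(\frac{E^2\ell}{Nc_f^4}\right)^{1/3}
+\frac{2\sqrt2\,E}{c_f^2}\,\epsilon_d\leq\frac\zeta\delta .
\]
The last step uses $2\leq\kappa$, $\ell\leq\sigma$, $\delta<1$, and
$d^{2/3}\leq d$ for integers $d\geq0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Apply Lemma~\ref{lem:bessel} with $p$ uniform on $\{0,\dots,d-1\}$, and define $S$
by Eq.~\eqref{eq:S}. Then $|S|\geq(1-\delta)N$, and
$\|\Delta_j(\op ab)\|_1\leq2d/\sqrt{\delta N}$ for $j\in S$ and $a,b<d$. Let
$\ket\psi=\sum_a\ket{v_a}\ket a$ be a unit vector of energy at most $E$, and let
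$\ket{\psi'}$ be the part of the sum with $a<d$. Since
$(\sum_{a<d}\|v_a\|)^2\leq d$, the estimate~\eqref{eq:triangle} applied to
$\ket{\psi'}$ gives
\[
\|(\id\otimes\Delta_j)(\op{\psi'}{\psi'})\|_1\leq2d^2/\sqrt{\delta N}.
\]
Moreover,
$\big\|\op\psi\psi-\op{\psi'}{\psi'}\big\|_1\leq2\|\psi-\psi'\|\leq2\sqrt{E/f_d}$,
and $\id\otimes\Delta_j$ at most doubles this norm. Adding the two contributions
proves the claim.
\end{proof}

\end{document}
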